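\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,enumerate,hyperref}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Corl}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem*{Rem}{Remark}
\newcommand{\X}{\mathcal{X}'}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\mDA}{m_{\mathrm{DA}}}
\newcommand{\mAE}{m_{\mathrm{AE}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{Latent assimilation with a single encoding:\\
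topological limits on the latent dimension of continuous filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent Assimilation with Implicit Neural Representations (LAINR) runs its encoder once and leaves all later updates to a filter. We study how many latent dimensions this design can save over an AutoEncoder. The states lie on a closed smooth $d$-manifold and follow a distance-preserving map, such as persistence or solid-body rotation, up to small model errors. The decoder and the filter are continuous, and errors are measured in the worst case. In this setting the saving is at most a factor of two, and this factor is asymptotically attained. For a family of spherical fields with $N$ lows, $N\ge2$ a power of two, assimilation needs exactly $2N+2$ dimensions while AutoEncoders need at least $4N-2$. Our main result is a lower bound that holds for filters with unlimited memory. For every power of two $d\ge4$, it gives a manifold on which each scheme with fewer than $3d/2$ latent dimensions makes an error above a fixed fraction of the reach, even with perfect observations and arbitrarily small model errors. On that manifold an AutoEncoder of dimension $3d/2+1$ is exact, and $d$ dimensions suffice if every state is encoded afresh.
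\end{abstract}

\section{Introduction}
Data assimilation (DA) estimates the state of an evolving system by correcting forecasts with observations. After discretization, the physical states $\bm x_k\in\mR^n$ and the observations $\bm y_k$ satisfy
\begin{equation}\label{eq:system}
\bm x_{k+1}=\mM(\bm x_k)+\bm\varepsilon_k^M,\qquad
\bm y_k=\mH_k(\bm x_k)+\bm\varepsilon_k^o,
\end{equation}
where the model error $\bm\varepsilon_k^M$ collects what is unknown about the dynamics. Latent assimilation \cite{Amendola,Peyron} assumes that the states stay on a manifold $\X$ of dimension $d\ll n$. It runs the filter in $\mR^m$ and reports the decoded analysis $\mD(\bm z_k^a)$. The cost of the filter grows with $m$, so one wants $m$ to be close to $d$.

An AutoEncoder has a continuous encoder $\mE$ with $\mD\circ\mE$ close to the identity on $\X$. Then $\mE$ is nearly an embedding, and $m$ may have to be about $2d$. The LAINR framework of Li, Dong and Zhang \cite{LAINR} has no encoder network. It sets
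\begin{equation}\label{eq:encoder}
\mE(\bm x)\in\argmin_{\bm z}\|\mD(\bm z)-\bm x\|,
\end{equation}
solves this expensive problem only for the initial background state, and obtains all later latent states from a Kalman filter. Its authors report better results with 400 latent dimensions than their AutoEncoder baselines obtain with 1024.

This design changes the constraint on $m$. The minimizer in \eqref{eq:encoder} may jump, and $\bm z_k^a$ may depend on the route by which the system reached $\bm x_k$. Nothing forces an embedding any more. Since every closed connected $d$-manifold is the image of $\mR^d$ under a smooth map, one might hope that a sufficiently expressive decoder and a sufficiently good filter always work with $m=d+O(1)$.

In this work, we show that this hope is justified for some natural spherical fields and false in general. We consider continuous decoders and filters, worst-case errors, and a nominal dynamics $\mM$ that preserves distances. This includes $\mM=\mathrm{id}$, where only a bound on the speed of the system is known. For the spherical fields, encoding once asymptotically halves the latent dimension, which is the most it can ever do. For other manifolds, with $d$ a power of two, no decoder and no amount of memory allow $m<3d/2$.

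\section{Related works and contributions}
\paragraph{Latent dimension of AutoEncoders}
Continuous encoder-decoder pairs underlie the non-linear widths of \cite{DHM} and the minimal latent dimension of \cite{FMZ}. An exact pair exists precisely when $\X$ embeds in $\mR^m$ \cite{Batson,KS25}. The closest work we know is that of Kvalheim and Sontag \cite{KS24,KS25}. They prove a positive error floor for AutoEncoders on closed manifolds when $m\le d$. They also show that a \emph{known} flow can be reproduced for all time with $m=d$ if $\mR^d$ is a covering space of $\X$. Floryan and Graham \cite{FG} reach $m=d$ by switching discontinuously between charts. These results do not bound the dimension of a continuous filter whose latent state depends on the history, and we know of no earlier bound for such filters that exceeds $d$ by an unbounded amount.

\paragraph{Path lifting}
A map may lift paths without having a continuous right inverse. This distinction is classical in robot kinematics \cite{Gottlieb,BW}, and it is the reason why attitude can be tracked with quaternions \cite{MST}. Our upper bound applies the same idea to the Hopf fibration and to Majorana's description of point configurations on the sphere \cite{Majorana}. Those works study a given map, whereas our lower bound has to exclude every decoder.

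\paragraph{Embedding obstructions}
We use the method of pairs of distinct points developed by Wu and Haefliger \cite{Wu,Haefliger}, including Haefliger's formula for the class of the diagonal. The classical obstructions themselves do not apply to filters, as Theorem \ref{thm:lows} shows. The new step is Proposition \ref{prop:key}, which constrains a whole family of local encoders when they share one decoder.

\begin{table}[ht]
\centering
\caption{Latent dimensions in the setting of Section \ref{sec:LA}. Here $N\ge2$ and, in the last column, $d\ge4$ are powers of two.}
\label{tab:summary}
\smallskip
\begin{tabular}{c|c|c|c}
\hline
method & closed $d$-manifold & $N$ lows ($d=2N$) & twisted band\\
\hline
\eqref{eq:encoder} solved at every step & $d$ suffices & $2N$ suffices & $d$ suffices\\
one encoding, continuous filter & between $d$ and $2d$ & exactly $2N+2$ & at least $3d/2$\\
AutoEncoder & between $d$ and $2d$ & at least $4N-2$ & at most $3d/2+1$\\
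\hline
\end{tabular}
\end{table}

\medskip
Our contributions, collected in Table \ref{tab:summary}, are the following.
\begin{itemize}
\item \textbf{A lower bound for filters with memory.} On a closed simply connected manifold, a Stiefel--Whitney class of degree $q$ that is detected by a suitable family of based loops forces $m\ge d+q$ (Theorem \ref{thm:main}). Below that dimension the worst-case error exceeds $1/200$ of the reach.
\item \textbf{The largest possible saving.} For spherical fields with an even number $N$ of lows we determine the least latent dimension and give a filter that attains it and is stable under noise. Along powers of two, the saving over AutoEncoders tends to the optimal factor two (Theorem \ref{thm:lows}).
\item \textbf{Manifolds with almost no saving.} We construct manifolds on which encoding once saves at most one dimension, although the latent dimension is at least $3d/2$ (Theorem \ref{thm:band}).
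\end{itemize}

Section \ref{sec:LA} fixes the model, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:cases} treats the two families of examples. Section \ref{sec:conclusion} discusses what remains open.

\section{Latent assimilation with a single encoding}\label{sec:LA}
\subsection{Physical states and model errors}
Throughout, $\X\subset\mR^n$ is a connected smooth submanifold of dimension $d\ge1$ that is closed, meaning compact and without boundary. Its \emph{reach} $\tau>0$ is the largest number such that each point at distance less than $\tau$ from $\X$ has a unique nearest point in $\X$. We use two standard estimates:
\begin{align}
\|\exp_{\bm x}(w)-\bm x-w\|&\le\frac{\|w\|^2}{2\tau}
&&\text{for }w\in T_{\bm x}\X,\label{eq:R1}\\
\dist(\bm w,\X)&\le\frac{L^2}{4\tau}
&&\text{if $\bm w$ lies on a chord of $\X$ of length $L\le\tau$}.\label{eq:R2}
\end{align}
The first holds because geodesics have curvature at most $1/\tau$ \cite[Prop.~6.1]{NSW}. For the second, let $\bm x$ be the point of $\X$ nearest to $\bm w$ and put $h=\|\bm w-\bm x\|\le L/2$. Every $\bm b\in\X$ satisfies $\langle\bm w-\bm x,\bm b-\bm x\rangle\le h\|\bm b-\bm x\|^2/(2\tau)$ \cite[Thm.~4.8]{Federer}. Averaging over the two ends of the chord, with the weights that define $\bm w$, gives $h^2\le h(h^2+L^2/4)/(2\tau)$ and hence \eqref{eq:R2}.

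The nominal dynamics $\mM:\X\to\X$ is a bijection that preserves Euclidean distances. A trajectory $(\bm x_k)$ in $\X$ is \emph{$\delta$-admissible} if $\|\bm x_{k+1}-\mM(\bm x_k)\|\le\delta$ for all $k$. Some assumption on $\mM$ is needed for a lower bound, since a dissipative map could confine the trajectories to a small part of $\X$.

\subsection{Continuous schemes}
\begin{Def}[continuous schemes]\label{def:scheme}
A \emph{continuous scheme} of dimension $m$ consists of a continuous decoder $\mD:\mR^m\to\mR^n$ and, for each $\bm x_0\in\X$ and $k\ge1$, a continuous map
\[
(\bm x_1,\dots,\bm x_k)\mapsto\bm z_k^a\in\mR^m
\]
on the $\delta$-admissible trajectories from $\bm x_0$. Its error at step $k$ is $\|\mD(\bm z_k^a)-\bm x_k\|$.
\end{Def}

\begin{Rem}
No regularity in $\bm x_0$ is required, so the initial state may be encoded by \eqref{eq:encoder}. The scheme sees the exact states and may remember all of them, for instance through covariance matrices or an ensemble of any size. Only the vector passed to the decoder has to lie in $\mR^m$.

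Partial and noisy observations are included once the noise realization is fixed. In particular, the definition covers the analysis mean of the ensemble Kalman filter with fixed random numbers, a positive definite observation covariance, and continuous surrogate, decoder and observation operators.
\end{Rem}

\begin{Def}[least latent dimensions]
Let $\mDA$ be the least $m$ with the following property: for every $\varepsilon>0$, there are $\delta>0$ and a continuous scheme of dimension $m$ whose error is at most $\varepsilon$ at all steps of all $\delta$-admissible trajectories. Let $\mAE$ be the least $m$ such that, for every $\varepsilon>0$, some continuous $\mE:\X\to\mR^m$ and $\mD:\mR^m\to\mR^n$ satisfy $\|\mD(\mE(\bm x))-\bm x\|\le\varepsilon$ on $\X$.
\end{Def}

\subsection{From trajectories to paths}
Fix $\bm x_*\in\X$. Let $\mP_\ell$ be the set of $\ell$-Lipschitz paths $c:[0,1]\to\X$ with $c(0)=\bm x_*$, which is compact in the uniform topology. We write $\sigma_{\bm x,w}$ for the geodesic $\lambda\mapsto\exp_{\bm x}(\lambda w)$, $0\le\lambda\le1$.

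\begin{Lem}\label{lem:paths}
Let $\delta>0$ and $K\ge2(\ell+\ell_0)/\delta$, where $\ell_0$ is the geodesic diameter of $\X$. Suppose that, for some $\bm x_0$, a continuous scheme has error at most $\varepsilon$ at step $K$ on all $\delta$-admissible trajectories from $\bm x_0$. Then there is a continuous $\Lambda:\mP_\ell\to\mR^m$ such that
\begin{equation}\label{eq:lift}
\|\mD(\Lambda(c))-c(1)\|\le\varepsilon\qquad\text{for all }c\in\mP_\ell.
\end{equation}
\end{Lem}
\begin{proof}
Given $c$, let $\tilde c$ traverse a fixed shortest geodesic from $\mM^K(\bm x_0)$ to $\bm x_*$ on $[0,\frac12]$, and then $c$ on $[\frac12,1]$. This path is $2(\ell+\ell_0)$-Lipschitz. The trajectory $\bm x_k=\mM^{k-K}(\tilde c(k/K))$ starts at $\bm x_0$, ends at $c(1)$ and depends continuously on $c$. It is $\delta$-admissible because $\mM$ preserves distances. Let $\Lambda(c)$ be its analysis $\bm z_K^a$.
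\end{proof}

From now on we put
\begin{equation}\label{eq:constants}
r=\tau/10,\qquad \varepsilon_0=\tau/200=r/20,\qquad\text{so that}\quad
\varepsilon_0+\frac{r^2}{2\tau}=\frac r{10}.
\end{equation}

\begin{Prop}\label{prop:basic}
We have $d\le\mDA\le\mAE\le2d$. In particular, $\mAE\le2\mDA$.
\end{Prop}
\begin{proof}
Apply Lemma \ref{lem:paths} with $\ell=r$ and $\varepsilon=\varepsilon_0$. By \eqref{eq:R1}, the map $v\mapsto\Lambda(\sigma_{\bm x_*,rv})$ separates antipodal unit vectors of $T_{\bm x_*}\X$. The Borsuk--Ulam theorem gives $\mDA\ge d$. An AutoEncoder defines the scheme $\bm z_k^a=\mE(\bm x_k)$, so $\mDA\le\mAE$. Finally, take for $\mE$ a Whitney embedding into $\mR^{2d}$, and for $\mD$ a continuous extension of its inverse.
\end{proof}

\begin{Rem}
The decoder $\exp_{\bm x_*}:\mR^d\to\X$ is onto. Thus $m=d$ gives zero error if \eqref{eq:encoder} is solved for the exact state at every step. It also gives zero error with a single encoding if $\mM=\mathrm{id}$ and $\delta=0$. The lower bound below therefore comes from following unknown drift with continuous updates.
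\end{Rem}

\section{A lower bound on the latent dimension}\label{sec:lower}
The idea is as follows. After the system has travelled around a loop based at $\bm x_*$, the response of the filter to a small further displacement is a local encoder near $\bm x_*$. A family of loops gives a family of local encoders, which inherits the twisting of the tangent bundle along the loops. However, all these encoders are inverted by the same decoder. We show that this leaves no room for the twisting when $m$ is small.

All homology has coefficients in $\mathbb F_2$, and $w=1+w_1+w_2+\cdots$ denotes the total Stiefel--Whitney class \cite{MS}. On the quotient of a space by a free involution, $\LL$ is the associated line bundle and $t=w_1(\LL)$. In Sections \ref{sec:odd} and \ref{sec:shared} we assume that
\begin{equation}\label{eq:Y}
Y\text{ is a closed connected smooth manifold of odd dimension $j$ with }w(TY)=1,
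\end{equation}
that $d\ge j+2$, and that $m=d+j$. We regard $\mR^d$ as a subspace of $\mR^m$ and write $\Sp^1=[0,1]/(0\sim1)$.

\subsection{Families of odd maps}\label{sec:odd}
Let $Q=(\Sp^{m-1}\times\Sp^{d-1})/\pm$, where the sign acts on both factors. Let $\theta\in H^{m-1}(Q)$ be Poincar\'e dual to the submanifold $\{[-v,v]:v\in\Sp^{d-1}\}$.

\begin{Def}[odd families]
An \emph{odd family} is a continuous map $\Phi:Y\times\Sp^{d-1}\to\mR^m\setminus\{0\}$ with $\Phi(y,-v)=-\Phi(y,v)$. It induces
\[
\bar\Phi:Y\times\RP^{d-1}\to Q,\qquad (y,[v])\mapsto\bigl[\Phi(y,v)/\|\Phi(y,v)\|,\,v\bigr],
\]
and we set $\xi(\Phi)=\langle\bar\Phi^*\theta,[Y\times\RP^{d-1}]\rangle\in\mathbb F_2$.
\end{Def}

The number $\xi$ is invariant under homotopies of odd families.

\begin{Lem}\label{lem:holonomy}
Let $h:Y\to O(d)$ be continuous, and let $V_h$ be the vector bundle over $Y\times\Sp^1$ obtained from $Y\times[0,1]\times\mR^d$ by identifying $(y,0,v)$ with $(y,1,h(y)v)$. If $\phi:\Sp^{d-1}\to\mR^m\setminus\{0\}$ is continuous and odd, then $\Phi(y,v)=\phi(h(y)v)$ satisfies
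\[
\xi(\Phi)=\langle w_{j+1}(V_h),[Y\times\Sp^1]\rangle.
\]
\end{Lem}
\begin{proof}
The map $\phi$ is a nowhere zero section of a bundle of rank $m$ over $\RP^{d-1}$. Since $m>d$, any two such sections are homotopic through nowhere zero sections. We may therefore take $\phi(v)=v$.

Now $\bar\Phi$ maps into $Q_0=(\Sp^{d-1}\times\Sp^{d-1})/\pm$, whose normal bundle in $Q$ is $\LL^{\oplus j}$. Hence $\theta|_{Q_0}=t^j\theta_0$, where $\theta_0$ is dual to $\{[-v,v]\}$ in $Q_0$. After smoothing $h$ and multiplying it by a generic element of $SO(d)$, we may assume that $\bar\Phi$ is transverse to this submanifold of $Q_0$. Its preimage is the $j$-manifold $\Sigma=\{(y,[v]):h(y)v=-v\}$, and $\xi(\Phi)=\langle t^j,[\Sigma]\rangle$.

Over $Y\times\Sp^1\times\RP^{d-1}$, the formula $v\mapsto(1-\lambda)v+\lambda h(y)v$ defines a section of $\mathrm{Hom}(\LL,V_h)$. Its zero set is the copy of $\Sigma$ at $\lambda=\frac12$. The zeros are transverse: the $\lambda$-derivative is $-2v$, and the remaining derivatives span $v^\perp$ by the choice of $h$. Thus the zero set is dual to $\sum_iw_i(V_h)t^{d-i}$. Multiplying by $t^j$ and evaluating on the fundamental class leaves only the term $i=j+1$.
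\end{proof}

\subsection{Local encoders that share a decoder}\label{sec:shared}
Let $E$ be the quotient of $Y\times Y\times\Sp^{d-1}$ by $(y,y',v)\mapsto(y',y,-v)$, with quotient map $p$. It contains two closed submanifolds of dimension $m-1$,
\[
\Delta=\{y=y'\}=Y\times\RP^{d-1},\qquad E_0=\{v\in\Sp^{d-1-j}\}.
\]
Choose bases $(\alpha_{il})_l$ of $H_i(Y)$, and let $(\alpha_{il}^\vee)_l$ be the bases of $H_{j-i}(Y)$ dual to them under the intersection pairing. Put
\[
\eta=\sum_{i<j/2}\sum_l\alpha_{il}\times\alpha_{il}^\vee\in H_j(Y\times Y).
\]
Since $j$ is odd, the class of the diagonal of $Y\times Y$ is $\eta+\bar\eta$, where the bar exchanges the factors. The next lemma is a special case of the formula in \cite{Haefliger}.

\begin{Lem}\label{lem:diagonal}
In $H_{m-1}(E)$ we have $[\Delta]=[E_0]+p_*(\eta\times[\Sp^{d-1}])$.
\end{Lem}
\begin{proof}
A cohomology class of $(Y\times Y\times\Sp^\infty)/\mathbb Z_2$ is zero if it vanishes on the fibre $Y\times Y$ and on $Y\times\RP^\infty$ \cite[\S3]{Quillen}. In degree $j\le d-2$ we may replace $\Sp^\infty$ by $\Sp^{d-1}$. So it suffices to compare the Poincar\'e duals of the two sides on the fibre and on $\Delta$.

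Let $c\in H^j(Y\times Y)$ be dual to $\eta$. The dual of $\Delta$ restricts to $c+\bar c$ on the fibre. On $\Delta$ it restricts to the top class of the normal bundle $TY\otimes\LL$, which is $\sum_iw_i(TY)t^{j-i}=t^j$. The dual of $E_0$ is $t^j$, which vanishes on the fibre. The dual of the last term is the transfer $p_!c$. It restricts to $c+\bar c$ on the fibre. On $\Delta$ it is the transfer of a class pulled back from $\Delta$ to its double cover, so it is zero there.
\end{proof}

Let $B$ be the closed unit ball of $\mR^d$. For a continuous $s:Y\times B\to\mR^m$ and $z\notin s(Y\times\partial B)$, the degree $\deg(s,z)\in\mathbb F_2$ is defined, since $\dim(Y\times B)=m$. We shall use the following fact twice \cite[VIII.3]{Dold}.
\begin{itemize}
\item[(F)] If $Z$ is a closed subset of an $a$-manifold $W$, then a class in $H_a(W,W\setminus Z)$ is zero as soon as its image in $H_a(W,W\setminus\{z\})$ is zero for every $z\in Z$.
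\end{itemize}

\begin{Prop}[vanishing for a shared decoder]\label{prop:key}
Let $s:Y\times B\to\mR^m$ and $\rho:\mR^m\to\mR^d$ be continuous, with
\begin{equation}\label{eq:section}
\|\rho(s(y,v))-v\|\le\tfrac1{10}\qquad\text{for all }(y,v)\in Y\times B.
\end{equation}
Suppose that $\deg(s,z)=0$ whenever $\|\rho(z)\|\le\frac12$. Then the odd family $\Phi(y,v)=s(y,v/2)-s(y,-v/2)$ has $\xi(\Phi)=0$.
\end{Prop}
\begin{proof}
Let $W$ be the $2m$-manifold of unordered pairs $\{z,z'\}\subset\mR^m$ with $\rho(z)\ne\rho(z')$. Define $f:E\to W$ and $\chi:W\to Q$ by
\[
f[y,y',v]=\{s(y,v/2),\,s(y',-v/2)\},\qquad
\chi\{z,z'\}=\left[\frac{z-z'}{\|z-z'\|},\frac{\rho(z)-\rho(z')}{\|\rho(z)-\rho(z')\|}\right],
\]
and put $\Theta=f^*\chi^*\theta$. By \eqref{eq:section}, the vector $\rho(s(y,v/2))-\rho(s(y',-v/2))$ is within $\frac15$ of $v$. Hence $f$ is well defined and $\chi f|_\Delta$ is homotopic to $\bar\Phi$. Lemma \ref{lem:diagonal} gives
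\begin{equation}\label{eq:two-terms}
\xi(\Phi)=\langle\Theta,[E_0]\rangle+\langle p^*\Theta,\eta\times[\Sp^{d-1}]\rangle.
\end{equation}
We show that both terms vanish.

\emph{The first term.} Let $C$ be the manifold of unordered pairs of distinct points of $\mR^d$. The set
\[
P=\bigl\{\{u/2,-u/2\}:u\in\Sp^{d-1-j}\bigr\}\subset C
\]
is a compact submanifold of codimension $m+1$. Let $\Upsilon\in H^{m+1}(C,C\setminus P)$ be its Thom class. Let $G$ be the $2m$-manifold of unordered pairs $\{(y,v),(y',v')\}$ with $\|v\|,\|v'\|<1$ and $\|v-v'\|>\frac15$. Forgetting $y,y'$ defines a submersion $\pi:G\to C$. Applying $s$ or $\rho$ to both members of a pair defines
\[
G\xrightarrow{\ \hat s\ }W\xrightarrow{\ \hat\rho\ }C.
\]
We identify $\pi^{-1}(P)$ with $E_0$, so that $\hat s=f$ on $E_0$.

Let $\Gamma\subset G$ be the compact set of pairs with $\|v-u/2\|\le\frac1{10}$ and $\|v'+u/2\|\le\frac1{10}$ for some $u\in\Sp^{d-1-j}$. By \eqref{eq:section}, the straight-line homotopy from $\pi$ to $\hat\rho\hat s$ stays in $C$ and maps $G\setminus\Gamma$ into $C\setminus P$. Let $\mu\in H_{2m}(G,G\setminus\Gamma)$ be the fundamental class, and put $Z=\hat\rho^{-1}(P)$. Then
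\[
f_*[E_0]=\hat s_*(\pi^*\Upsilon\cap\mu)=\hat s_*(\hat s^*\hat\rho^*\Upsilon\cap\mu)=\hat\rho^*\Upsilon\cap\hat s_*\mu,
\qquad \hat s_*\mu\in H_{2m}(W,W\setminus Z).
\]
For $\{z,z'\}\in Z$, the preimage under $\hat s$ is $s^{-1}(z)\times s^{-1}(z')$, and $\hat s$ equals $s\times s$ near it. The local image of $\hat s_*\mu$ is therefore $\deg(s,z)\deg(s,z')$, which is zero because $\|\rho(z)\|=\frac12$. By (F), $\hat s_*\mu=0$. Hence $f_*[E_0]=0$ and the first term vanishes.

\emph{The second term.} Let $\omega$ generate $H^{m-1}(\mR^m\setminus\{0\})$. Since $m>d$, the pullback of $\theta$ to $\Sp^{m-1}\times\Sp^{d-1}$ is $\omega\times1$. For $a,b\in[0,1]$ with $a+b\ge\frac12$, the maps
\[
\Psi_{a,b}(y,y',v)=s(y,av)-s(y',-bv),\qquad v\in\Sp^{d-1},
\]
avoid $0$ by \eqref{eq:section}. They are thus homotopic to each other, and $p^*\Theta=\Psi_{a,b}^*\omega$ for all of them. For $\alpha\in H_i(Y)$ and $\beta\in H_{j-i}(Y)$, put
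\[
I(\alpha,\beta)=\langle p^*\Theta,\alpha\times\beta\times[\Sp^{d-1}]\rangle.
\]
The form $I$ is symmetric because $p^*\Theta$ is invariant under the involution. So $I(\alpha,\beta)=(J\alpha)\cdot\beta$ for a degree-preserving operator $J$ on $H_*(Y)$ that is self-adjoint for the intersection pairing. The second term of \eqref{eq:two-terms} equals $\sum_{i<j/2}\operatorname{tr}(J|H_i(Y))$. It suffices to prove $J^2=0$, that is, $(J\alpha)\cdot(J\beta)=0$ for all $\alpha\in H_i(Y)$ and $\beta\in H_{j-i}(Y)$.

Put $O=\{z:\|\rho(z)\|<\frac45\}$ and $Z'=\{z:\|\rho(z)\|\le\frac1{10}\}$. By \eqref{eq:section} we have maps
\begin{align*}
(O,O\setminus Z')\times Y&\to(\mR^m,\mR^m\setminus\{0\}),&(z,y')&\mapsto z-s(y',0),\\
O\times Y\times\Sp^{d-1}&\to\mR^m\setminus\{0\},&(z,y',v)&\mapsto z-s(y',-v).
\end{align*}
Pull back the coboundary of $\omega$ by the first map and take the slant product with $\alpha$. This gives $A\in H^{m-i}(O,O\setminus Z')$. Pull back $\omega$ by the second map and take the slant product with $\beta\times[\Sp^{d-1}]$. This gives $A'\in H^i(O)$.

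With $B'=\frac12B$, the map $s$ sends $(Y\times B',Y\times\partial B')$ to $(O,O\setminus Z')$. Using $\Psi_{1/2,0}$ and $\Psi_{0,1}$ respectively, we obtain
\[
\langle s^*A,\beta'\times[B']\rangle=I(\beta',\alpha),\qquad
\langle s^*A',\alpha'\times\{0\}\rangle=I(\alpha',\beta)
\]
for all $\beta'\in H_{j-i}(Y)$ and $\alpha'\in H_i(Y)$. Thus $s^*A$ is the Poincar\'e dual of $J\alpha$ times the generator of $H^d(B',\partial B')$, and $s^*A'$ is the Poincar\'e dual of $J\beta$. Consequently
\[
(J\alpha)\cdot(J\beta)=\langle A\cup A',s_*[Y\times B']\rangle.
\]
For $z\in Z'$, all points of $s^{-1}(z)$ have $\|v\|\le\frac15$, so the local image of $s_*[Y\times B']$ at $z$ is $\deg(s,z)=0$. By (F) the class $s_*[Y\times B']$ is zero, and the second term vanishes.
\end{proof}

\subsection{The error floor}
\begin{Def}[twists]\label{def:twist}
The manifold $\X$ has a \emph{twist of order $q$} if there are a manifold $Y$ as in \eqref{eq:Y} with $j=q-1$ and a continuous map $\gamma:Y\times\Sp^1\to\X$, constant on $Y\times\{0\}$, such that
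\[
\langle\gamma^*w_q(T\X),[Y\times\Sp^1]\rangle=1.
\]
\end{Def}

\begin{Rem}
A twist of order $q$ forces $d\ge2q$, and in particular $d\ge j+2$. Indeed, $w_q(T\X)=\sum_i\mathrm{Sq}^iv_{q-i}$ in terms of the Wu classes of $\X$. On $Y\times\Sp^1$ all Stiefel--Whitney classes of positive degree vanish, so the squares $\mathrm{Sq}^i$, $i>0$, into the top degree vanish too. Hence $v_q\ne0$, which requires $q\le d/2$.
\end{Rem}

\begin{Thm}[lower bound for continuous schemes]\label{thm:main}
Let $\X\subset\mR^n$ be a closed simply connected smooth $d$-manifold with reach $\tau$ and a twist of order $q$. Let $\mM$ preserve distances, and let $\delta>0$. There is $K_0$, depending only on $\X$ and $\delta$, with the following property. For every continuous scheme of dimension $m<d+q$, every $\bm x_0\in\X$ and every $K\ge K_0$, some $\delta$-admissible trajectory from $\bm x_0$ satisfies
\[
\|\mD(\bm z_K^a)-\bm x_K\|>\tau/200.
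\]
In particular, $\mDA\ge d+q$.
\end{Thm}
\begin{proof}
By adding unused latent coordinates we may assume $m=d+j$, where $j=q-1$. We may also assume that $\gamma$ is smooth. Write $\gamma_y=\gamma(y,\cdot)$, let $\bm x_*$ be the common base point of these loops, and identify $T_{\bm x_*}\X$ with $\mR^d$.

\emph{Step 1: choices that do not depend on the scheme.} Choose a finite $r/2$-dense set $\{\bm b_i\}$ in $\X$ with $\bm b_0=\bm x_*$. Choose smooth paths $c_i$ from $\bm x_*$ to $\bm b_i$, with $c_0$ constant. Whenever $\|\bm b_i-\bm b_l\|<1.6r$, project the chord from $\bm b_i$ to $\bm b_l$ onto $\X$. By \eqref{eq:R2} the resulting arc stays within $0.064r$ of the chord. Since $\X$ is simply connected, there is a Lipschitz homotopy from $c_i$ to $c_l$ through paths that start at $\bm x_*$ and end on this arc.

Let $\ell$ be three times the maximum of $r$ and the Lipschitz constants of the loops $\gamma_y$, the paths $c_i$ and these finitely many homotopies. We concatenate three paths by giving each a third of the time, so all concatenations below lie in $\mP_\ell$. Put $K_0=2(\ell+\ell_0)/\delta$. If the conclusion fails, Lemma \ref{lem:paths} provides $\Lambda$ satisfying \eqref{eq:lift} with $\varepsilon=\varepsilon_0$.

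\emph{Step 2: local encoders.} Let $c$ be one of the paths $c_i$, or a path in one of the homotopies, and let $\bm x=c(1)$. For $y\in Y$ and $v$ in the unit ball of $T_{\bm x}\X$, put
\[
s_c(y,v)=\Lambda(\gamma_y*c*\sigma_{\bm x,rv}).
\]
By \eqref{eq:R1}, \eqref{eq:lift} and \eqref{eq:constants},
\begin{equation}\label{eq:local}
\|\mD(s_c(y,v))-\bm x-rv\|\le r/10.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $T_{\bm x_*}\X$. Then $s=s_{c_0}$ and $\rho(z)=\Pi(\mD(z)-\bm x_*)/r$ satisfy \eqref{eq:section}.

\emph{Step 3: the degree vanishes.} By \eqref{eq:local}, $\deg(s_c,z)$ is defined if $\|\mD(z)-c(1)\|<0.9r$. It does not change when $c$ and $z$ vary continuously subject to this inequality. The open sets
\[
U_i=\{z:\|\mD(z)-\bm b_i\|<0.8r\},\qquad U_\infty=\{z:\dist(\mD(z),\X)>\varepsilon_0\}
\]
cover $\mR^m$. Define $g(z)=\deg(s_{c_i},z)$ on $U_i$ and $g(z)=0$ on $U_\infty$.

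These definitions agree on overlaps. Points of $U_\infty$ are not in the range of $\Lambda$, so every degree is zero there. If $z\in U_i\cap U_l$, then the chord from $\bm b_i$ to $\bm b_l$ lies within $0.8r$ of $\mD(z)$, and the arc lies within $0.864r$. The homotopy of Step 1 then gives $\deg(s_{c_i},z)=\deg(s_{c_l},z)$. Thus $g$ is locally constant on $\mR^m$. It vanishes outside the compact range of $\Lambda$, so it vanishes everywhere.

Now let $\|\rho(z)\|\le\frac12$. If $z$ is not a value of $s$, then $\deg(s,z)=0$. If $z=s(y,v)$, then $\|v\|\le0.6$ and $\|\mD(z)-\bm x_*\|\le0.7r$. In that case $z\in U_0$ and $\deg(s,z)=g(z)=0$. Proposition \ref{prop:key} applies and gives $\xi(\Phi)=0$ for $\Phi(y,v)=s(y,v/2)-s(y,-v/2)$.

\emph{Step 4: unwinding the loops.} By parallel transport, choose linear isometries $F_{y,\lambda}:\mR^d\to T_{\gamma_y(\lambda)}\X$, continuous in $(y,\lambda)\in Y\times[0,1]$, with $F_{y,1}=\mathrm{id}$. Put $h(y)=F_{y,0}$, so that $\gamma^*T\X\cong V_h$. Let $\gamma_y^\lambda$ be the path $u\mapsto\gamma_y(\lambda u)$, and define
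\[
S_\lambda(y,v)=\Lambda\bigl(\gamma_y^\lambda*\mathrm{const}*\sigma_{\gamma_y(\lambda),\,rF_{y,\lambda}v}\bigr),\qquad
\Phi_\lambda(y,v)=S_\lambda(y,v/2)-S_\lambda(y,-v/2).
\]
For $\|v\|=1$, the estimate used in \eqref{eq:local} shows that $S_\lambda(y,\pm v/2)$ decode to points at least $0.8r$ apart. So $\Phi_\lambda$ is a homotopy of odd families, with $\Phi_1=\Phi$. Since $\gamma_y^0$ is the constant path, $\Phi_0(y,v)=\phi(h(y)v)$ for a single odd map $\phi$. Lemma \ref{lem:holonomy} and Definition \ref{def:twist} give $\xi(\Phi)=\xi(\Phi_0)=1$, which contradicts Step 3.
\end{proof}

For a time-invariant filter with bounded internal state, the failures also occur under random model errors.

\begin{Corl}[recurrent failures]\label{cor:random}
Let $\X$, $\mM$ and $\delta$ be as in Theorem \ref{thm:main}, and let $m<d+q$. Consider a scheme of the form $\zeta_k=\mathcal F(\zeta_{k-1},\bm x_k)$, $\bm z_k^a=\psi(\zeta_k)$, where $\zeta_k$ lies in a compact metric space and $\mathcal F,\psi,\mD$ are continuous. Suppose that, given the past, $\bm x_k$ is uniformly distributed on the points of $\X$ within distance $\delta$ of $\mM(\bm x_{k-1})$. Then almost surely the steps with error above $\tau/200$ have positive lower density.
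\end{Corl}
\begin{proof}
Take $K$ from Theorem \ref{thm:main} for $\delta/2$. From each $(\bm x_0,\zeta_0)$, some $\delta/2$-admissible trajectory has error above $\tau/200$ at step $K$. Small perturbations of this trajectory and of the initial data are $\delta$-admissible and have the same property. By compactness, the probability of failure at step $K$ is at least some $p_0>0$ for all $(\bm x_0,\zeta_0)$. Hence failure at each of the steps $K,2K,\dots$ has conditional probability at least $p_0$, given the history up to $K$ steps earlier. The strong law for bounded martingale differences gives lower density at least $p_0/K$.
\end{proof}

\begin{Rem}
The number $p_0$ depends on the filter and may be very small. We claim no lower bound on the mean error that is uniform over filters.
\end{Rem}

\section{Test cases}\label{sec:cases}
\subsection{Spherical fields with \texorpdfstring{$N$}{N} lows}
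Let the physical space be the span of the real spherical harmonics of degree at most $N$, with the $L^2$ norm. Consider the fields
\begin{equation}\label{eq:lows}
\bm x(\bm p)=c\prod_{i=1}^N(1-\bm p\cdot\bm q_i),\qquad\bm p\in\Sp^2,
\end{equation}
where $\bm q_1,\dots,\bm q_N\in\Sp^2$ are arbitrary and $c>0$ makes the mean equal to one. Such a field is non-negative and vanishes exactly at the $N$ ``lows'' $\bm q_i$, which may merge. Let $\X_N$ be the set of these fields, and let $\mM$ be any solid-body rotation, possibly the identity.

Under the Hopf map $\Sp^3\to\Sp^2$, $\zeta\mapsto\bm p(\zeta)$, one has $1-\bm p(\zeta)\cdot\bm p(\zeta')=2|\zeta_1\zeta_2'-\zeta_2\zeta_1'|^2$. Let $e_0,\dots,e_N$ be a basis of the complex binary forms of degree $N$ that is orthonormal for the uniform probability measure on $\Sp^3$. Define
\begin{equation}\label{eq:quadratic}
\mD(\bm z)(\bm p(\zeta))=\Bigl|\sum_{i=0}^Nz_ie_i(\zeta)\Bigr|^2,\qquad\bm z\in\mC^{N+1}=\mR^{2N+2}.
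\end{equation}
Binary forms factor into linear forms, so $\mD$ maps the unit sphere onto $\X_N$.

We have $\mD(\bm z)=\mS(\bm z\bm z^*)$, where $\mS(A)=\sum_{i,l}A_{il}e_i\bar e_l$ is linear in the Hermitian matrix $A$. The map $\mS$ is injective, because a bihomogeneous polynomial that vanishes on $\Sp^3$ is zero. Both spaces have real dimension $(N+1)^2$, so $\mS$ is an isomorphism. It follows that $\X_N$ is a smoothly embedded copy of $\CP^N$, and $d=2N$. Lifting the rotation to $SU(2)$ gives a unitary matrix $U$ with $\mD(U\bm z)=\mM(\mD(\bm z))$.

Let $\|\bm x\|_\circ$ be the operator norm of $\mS^{-1}\bm x$. This norm is equivalent to the $L^2$ norm and invariant under $\mM$.

\begin{Prop}[a filter of dimension $2N+2$]\label{prop:filter}
Let $(\bm x_k)$ lie in $\X_N$, with $\|\bm x_k-\mM(\bm x_{k-1})\|_\circ\le\frac14$, and let $\|\bm y_k-\bm x_k\|_\circ\le\epsilon\le\frac18$. Start from a unit vector $\bm z_0^a$ with $\|\mD(\bm z_0^a)-\bm x_0\|_\circ\le\frac14$, and iterate
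\begin{equation}\label{eq:filter}
\bm z_k^b=U\bm z_{k-1}^a,\qquad
\bm z_k^a=\frac{(\mS^{-1}\bm y_k)\bm z_k^b}{\|(\mS^{-1}\bm y_k)\bm z_k^b\|}.
\end{equation}
Then all denominators exceed $\frac12$, and $\|\mD(\bm z_k^a)-\bm x_k\|_\circ\le2\epsilon$ for all $k\ge1$.
\end{Prop}
\begin{proof}
For unit vectors $\bm a,\bm z$, we have $\|\mD(\bm z)-\mD(\bm a)\|_\circ=(1-|\bm a^*\bm z|^2)^{1/2}$. Suppose that the error at step $k-1$ is at most $\frac14$, and write $\bm x_k=\mD(\bm a)$. Then $\|\mD(\bm z_k^b)-\bm x_k\|_\circ\le\frac12$, so $|\bm a^*\bm z_k^b|\ge\sqrt3/2$. The numerator in \eqref{eq:filter} is $(\bm a^*\bm z_k^b)\bm a+\bm e$ with $\|\bm e\|\le\epsilon$. Its norm exceeds $\frac12$, and its component orthogonal to $\bm a$ has norm at most $\epsilon$. The error at step $k$ is therefore at most $2\epsilon\le\frac14$, and the claim follows by induction.
\end{proof}

\begin{Thm}[the factor two is attained]\label{thm:lows}
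Consider $\X_N$ with a solid-body rotation $\mM$.
\begin{enumerate}[(i)]
\item If $N\ge2$ is even, then $\mDA=2N+2$.
\item If $N\ge2$ is a power of two, then every continuous AutoEncoder with $m<4N-2$ has error above $\tau/200$ at some state. Hence $\mAE\ge4N-2$, and $\mAE/\mDA\to2$ along the powers of two.
\end{enumerate}
\end{Thm}
\begin{proof}
Let $u$ generate $H^2(\CP^N)$, so that $w(T\CP^N)=(1+u)^{N+1}$.

(i) Proposition \ref{prop:filter} with $\epsilon=0$ gives an exact continuous scheme for small $\delta$, so $\mDA\le2N+2$. For the lower bound, take $Y=\Sp^1$ and let $\gamma:\Sp^1\times\Sp^1\to\CP^1\subset\CP^N$ be the map of degree one that collapses the two coordinate circles. For even $N$ we have $w_2=u$, so $\gamma$ is a twist of order two. Since $\CP^N$ is simply connected, Theorem \ref{thm:main} gives $\mDA\ge2N+2$.

(ii) This is the classical obstruction \cite{Wu}, which we recall. If the error is at most $\varepsilon_0$, then $\mE(\exp_{\bm x}(rv))-\mE(\exp_{\bm x}(-rv))$ is a nowhere zero odd map on the unit tangent bundle. Hence $t^m=0$ on the projectivized tangent bundle. Integration along its fibres sends $t^{d-1+i}$ to the part of degree $i$ of $w(T\CP^N)^{-1}$. For a power of two $N$ we have $(1+u)^{2N}=1$, so this inverse is $(1+u)^{N-1}$, which is non-zero in degree $2N-2$. Thus $t^{4N-3}\ne0$ and $m\ge4N-2$. The limit follows from (i) and Proposition \ref{prop:basic}.
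\end{proof}

\begin{Rem}
Part (i) shows that $d+q$ in Theorem \ref{thm:main} cannot be replaced by $d+q+1$.

The fields \eqref{eq:lows} are band-limited, so they are spherical implicit neural representations by the representability result of \cite{LAINR}. The decoder \eqref{eq:quadratic} makes the output weights quadratic in $\bm z$. The shift modulation implemented in \cite{LAINR} is instead affine in $\bm z$, as induction on the layers shows (compare \cite[App.~D.1]{SMORE}). The affine hull of $\X_N$ has dimension $(N+1)^2-1$, and an exact affine decoder needs that many dimensions. The saving in Theorem \ref{thm:lows} thus requires a non-affine modulation. It describes what the framework can achieve, and it is not an explanation of the experiments in \cite{LAINR}.
\end{Rem}

\subsection{The boundary of a twisted band}
We now construct twists of the largest order allowed by the bound $q\le d/2$. Let $q\ge2$ be a power of two, let $d\ge2q$, and put $j=q-1$ and $Y=\RP^j$. Then $w(TY)=(1+t)^q=1$, so \eqref{eq:Y} holds. Here $\LL\subset Y\times\mR^q$ is the tautological line bundle.

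Embed $Y$ in $\mR^d$. Its normal bundle $\nu$ has rank $d-j>j$, so $\mathrm{Hom}(\LL,\nu)$ has a nowhere zero section. This gives a fibrewise isometric embedding $\iota:\LL\to\nu$ and an orthogonal splitting $\nu=\iota\LL\oplus\nu'$. Let $\varphi:[0,1]\to[0,\pi]$ be smooth, equal to $0$ near $0$ and to $\pi$ near $1$. In $\mR^d\times\mR^q\times\mR$, consider the band of points
\begin{equation}\label{eq:band}
\bigl(y+\cos\varphi(\lambda)\,\iota a+b,\ \sin\varphi(\lambda)\,a,\ \lambda\bigr),
\end{equation}
where $y\in Y$, $\lambda\in[0,1]$, $a\in\LL_y$, $b\in\nu_y'$ and $\|a\|^2+\|b\|^2\le r_0^2$. For small $r_0$, each slice of constant $\lambda$ is an embedded disc bundle over $Y$, by the tubular neighbourhood theorem. As $\lambda$ increases, the line $\iota\LL_y$ makes a half turn.

Let $B_R\subset\mR^d$ be a large ball. Attach to the band the two slabs $B_R\times\{0\}\times[-1,0]$ and $B_R\times\{0\}\times[1,2]$, and round the corners. The result is a compact smooth $(d+1)$-manifold $\mT\subset\mR^{d+q+1}$. We set $\X_{d,q}=\partial\mT$.

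\begin{Lem}\label{lem:band}
The closed $d$-manifold $\X_{d,q}$ is connected and simply connected, and it has a twist of order $q$.
\end{Lem}
\begin{proof}
The manifold $\mT$ has the homotopy type of the suspension of $Y$, so it is simply connected. The slabs are $0$-handles. A disc bundle over $Y$ has a decomposition into handles of index at most $j$, so the band contributes handles of index at most $q$. Reading this decomposition backwards, $\mT$ is obtained from $\partial\mT$, up to homotopy, by attaching cells of dimension at least $d+1-q\ge q+1\ge3$. Hence $\partial\mT$ is connected and simply connected, and every map from a $q$-dimensional complex to $\mT$ deforms into $\partial\mT$.

Fix $y_0\in Y$. Let the loop $\gamma_y$ start at the centre of the lower slab, go straight to $(y,0,0)$, climb the band to $(y,0,1)$, go straight to the centre of the upper slab, and return in the same way through $y_0$. On both slabs $T\mT$ is the constant space $\mR^d\times\{0\}\times\mR$. By \eqref{eq:band}, transport up the band over $y$ is the reflection $R_y$ that reverses $\iota\LL_y$. So $\gamma^*T\mT$ is the bundle $V_h$ of Lemma \ref{lem:holonomy}, now of rank $d+1$, with $h(y)=R_{y_0}R_y$.

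The maps $(R_{y_0}R_y)\oplus\mathrm{id}$ and $R_{y_0}\oplus R_y$ are homotopic, so $V_h$ is stably the sum of the bundles defined by $R_{y_0}$ and by $R_y$. Let $\mathbb M$ be the M\"obius bundle on $\Sp^1$, and put $e=w_1(\mathbb M)$. The first of these two bundles is stably $\mathbb M$, and the second is $(\LL\otimes\mathbb M)\oplus(\iota\LL)^\perp$. Since $e^2=0$,
\[
w(\gamma^*T\mT)=(1+e)\,\frac{1+t+e}{1+t}=1+e\,(t+t^2+\dots+t^j).
\]
Thus $w_q(\gamma^*T\mT)=e\,t^j\ne0$.

Finally, $\gamma$ factors through the $q$-dimensional complex $(Y\times\Sp^1)/(Y\times\{0\})$. It can therefore be deformed into $\partial\mT$ while remaining constant on $Y\times\{0\}$. On the boundary, $T\mT$ is the sum of $T(\partial\mT)$ and a trivial line bundle, so the deformed map is a twist of order $q$.
\end{proof}

\begin{Thm}[almost no saving]\label{thm:band}
Let $q\ge2$ be a power of two and $d\ge2q$. For every smooth embedding of $\X_{d,q}$ in a Euclidean space and every distance-preserving $\mM$,
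\[
d+q\le\mDA\le\mAE\le d+q+1.
\]
In particular, if $d\ge4$ is a power of two and $q=d/2$, then for every $\delta>0$ each continuous scheme with $m<3d/2$ has worst-case error above $\tau/200$, while an AutoEncoder with $m=3d/2+1$ is exact.
\end{Thm}
\begin{proof}
The lower bound and the error floor follow from Lemma \ref{lem:band} and Theorem \ref{thm:main}. For the upper bound, take as encoder the inclusion $\partial\mT\subset\mR^{d+q+1}$, and as decoder a continuous extension of its inverse.
\end{proof}

\begin{Rem}
For arbitrary $d\ge4$, the largest admissible $q$ gives $\mDA>5d/4$. By identifying $\mR^{d+q+1}$ with a span of spherical harmonics, we may regard $\X_{d,q}$ as a manifold of band-limited fields. It is a constructed example, and we do not claim that it occurs in geophysical data.
\end{Rem}

\section{Conclusion and future work}\label{sec:conclusion}
We have studied what is gained by running an implicit encoder once and then filtering in the latent space. For continuous schemes on closed manifolds, with distance-preserving nominal dynamics and worst-case errors, the latent dimension can be reduced by at most a factor of two compared with an AutoEncoder. Spherical fields with $N$ lows attain this factor asymptotically. On the other hand, the dimension cannot always be brought close to $d$: the twisted bands require $3d/2$ when $d\ge4$ is a power of two. On these manifolds a smaller latent space can be uniformly accurate only if some step after initialization is discontinuous, as re-encoding and chart switching are.

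Three questions remain open. First, the upper limit of the worst-case ratio $\mDA/d$ as $d\to\infty$ lies between $3/2$ and $2$, and we do not know its value. Our method stops at $3/2$ because twists have order at most $d/2$. Second, for dissipative or hyperbolic dynamics the admissible trajectories may realize fewer families of loops, and the least dimension should then depend on $\mM$. Third, it would be useful to bound the failure frequency in Corollary \ref{cor:random} in terms of the Lipschitz constants of the decoder and the filter.

\end{document}
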